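# Complete Comparative Statics under $K$ Constraints Can Require Derivatives of Order $K$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partovi and Caputo summarize the comparative statics of a constrained optimization problem in one semidefinite matrix, built from first derivatives of the decision functions, and describe it as exhaustive. We determine how many derivatives are needed to test, locally, the maximization of an unknown, parameter-free utility function under $K$ known constraints.

For every $K\ge2$ we construct an analytic demand system with $K$ linear budgets and three or more goods in each. At every point it agrees through order $K-1$ with the demand of some smooth, increasing, strictly concave utility function, yet it has revealed preference cycles in every open set. Conversely, for any smooth decision function under smooth independent constraints, agreement through order $K$ with a nondegenerate, nonsatiated maximizer implies local rationalizability at each point of an open dense set. For $K\ge2$ the exceptional points cannot be removed, even by testing at all orders and all points.

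Refuting our example from observations within distance $\varepsilon$ of a point takes on the order of $\varepsilon^{1-K}$ observations. In the same budget model, this many suffice at each point of an open dense set whenever explicit restrictions of order $K$ fail there.

## I. INTRODUCTION

### A. Résumé of Earlier Results

The theory of demand founded by Antonelli (1886) and Slutsky (1915) expresses its local empirical content through first derivatives alone. A utility maximizer facing one budget has a symmetric, negative semidefinite substitution matrix. The integrability theory of Samuelson (1950) and Hurwicz and Uzawa (1971) shows that, under regularity conditions, no further restriction exists.

Silberberg (1974) extended the semidefiniteness result to general optimization problems, and Hatta (1980) gave it a constraint-free form for a class of problems with several constraints. Partovi and Caputo (2006, 2013) obtained a constraint-free matrix $\Omega$ in full generality. Their device is the *generalized compensated derivative* (GCD), a directional derivative in parameter space that annihilates every constraint function. They also construct a universal matrix and argue that it implies every comparative statics statement derivable from the problem (2013, §IID). They name hypothesis testing as the main purpose of these matrices.

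The converse problem of recovering an objective from its decision functions has also been studied beyond the classical model. Epstein (1981) approached it through generalized duality. Aloqeili (2004, 2017) gave necessary and sufficient conditions for a function to solve a maximization problem under several linear constraints. Our question is quantitative: what is the least order of differentiation that a complete test can have, whatever its form? To our knowledge, neither a lower bound growing with the number of constraints nor a matching upper bound has been given.

A parallel literature treats cycles under a single budget. Hurwicz and Richter (1979) and Jerison and Jerison (1992) relate Slutsky asymmetry to smooth cycles. Shafer (1977) showed that the shortest revealed preference cycle can be made arbitrarily long by varying the demand function, and Peters and Wakker (1996) extended this to more goods. We shall instead fix the demand function and shrink the region of observation.

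### B. Repeated Compensation

When utility does not depend on the parameters, every GCD annihilates the value function. So does every commutator of GCDs, every commutator of those, and so on. The symmetry of $\Omega$ records only the first stage of this process. With one constraint nothing more can happen, because only one direction in parameter space is uncompensated. With $K$ constraints the commutators can fill the $K$ uncompensated directions one at a time, and a contradiction need not appear before the last stage.

Theorem 1 in §IIB realizes this possibility with budget shares that are linear in the logarithms of prices and incomes. Theorem 2 shows that order $K$ suffices on an open dense set for arbitrary smooth independent constraints. Theorem 3 in §IIC shows that this qualification is needed. In §III we write out the missing restrictions for our budget model and derive the bounds for finite data.

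The geometric tools are classical. The example rests on the Goursat normal form, known in control theory as the chained form, and the upper bound adapts the derived flag of a Pfaffian system (Bryant et al. 1991; Murray and Sastry 1993). Each result below is stated at the end of its derivation.

## II. DEVELOPMENT OF THE MAIN RESULTS

### A. Geometry of Repeated Compensation

Throughout, smooth means $C^\infty$. Consider the problem

$$\max_x\ U(x)\quad\text{s.t.}\quad g^k(x,a)=0,\qquad k=1,\dots,K, \tag{1}$$

where $x\in\mathbb R^M$, the parameter $a$ lies in an open set $\mathcal P\subset\mathbb R^N$, and $M,N>K$. The smooth constraints are known and $U$ is not. A *decision function* is any smooth map $x(a)$ satisfying the constraints. As in Partovi and Caputo, the constraints are *independent*: the Jacobians $g_x$ and $g_a$ have rank $K$ at each point $(x(a),a)$.

Let $U$ be smooth near $x(a_0)$. Call $x(a_0)$ a *regular maximum* if $\nabla U+\sum_k\lambda_k\nabla_xg^k=0$ there with $\lambda\ne0$, and the Hessian of the Lagrangian is negative definite on $\ker g_x$. The implicit function theorem then gives a locally unique smooth solution $x^U(a)$ of the first-order conditions, consisting of strict local maxima.

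We call $x$ *rationalizable at $a_0$* if $x=x^U$ near $a_0$ for some such $U$. We say that $x$ *passes the test of order $r$ at $a_0$* if, for some such $U$,

$$x(a)-x^U(a)=O(|a-a_0|^{r+1}).$$

A function passing this test satisfies every consequence of maximization that involves only its derivatives of order at most $r$ at $a_0$. A lower bound for this test therefore applies to every method of differential comparative statics.

**The common-price model.** Our examples have $K$ budgets, each spent on $n\ge3$ goods at prices $p=(p_1,\dots,p_{n-1},1)$. One may think of a household whose members have separate accounts. Thus $x=(x^1,\dots,x^K)$ with $x^k\in\mathbb R^n_{++}$, the constraints are $g^k=m^k-p\cdot x^k$, and $a=(p_1,\dots,p_{n-1},m^1,\dots,m^K)$. Utility need not be separable across budgets.

Greek indices run from $1$ to $n-1$. The GCDs and the Partovi–Caputo matrix are

$$D_\alpha=\frac{\partial}{\partial p_\alpha}+\sum_kx^k_\alpha\frac{\partial}{\partial m^k},\qquad \Omega(\lambda)=-\sum_k\lambda_kS^k,\qquad S^k_{\alpha\beta}=D_\beta x^k_\alpha. \tag{2}$$

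For any smooth $\lambda(a)$, put $q=(\lambda_1p,\dots,\lambda_Kp)$. The first-order conditions read $\nabla U=q$. Differentiating the budgets gives

$$q\cdot dx=\sum_k\lambda_k\,(dm^k-x^k\cdot dp). \tag{3}$$

For a compensated direction $v=\sum_\alpha h_\alpha D_\alpha$ we have $p\cdot dx^k(v)=0$, and hence

$$dq(v)\cdot dx(v)=-h^{\top}\Omega(\lambda)h. \tag{4}$$

If $x=x^U$, then by (3) the value function $V=U\circ x$ satisfies $D_\alpha V=0$ and $\partial V/\partial m^k=\lambda_k$. Conversely, if any function $V$ satisfies $D_\alpha V=0$, then $dV=q\cdot dx$ with $\lambda_k=\partial V/\partial m^k$.

A utility function is *standard* if it is smooth on the positive orthant, with strictly positive gradient and negative definite Hessian everywhere. We say that $U$ *generates* $x$ at $a$ if $x(a)$ maximizes $U$ over all positive bundles with $p\cdot x^k\le m^k$ for every $k$. For a standard utility the first-order conditions suffice for this, and the maximum is unique and regular.

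**Constructing utility functions.** Let $s\mapsto x(s)$ be an immersion into $\mathbb R^M$ defined near $s=0$. Suppose that smooth functions $V(s)$ and $q(s)\in\mathbb R^M$ satisfy $dV=q\cdot dx$. Choose a matrix $\Gamma$ whose columns are a basis of a complement to the range of $dx(0)$. Then $(s,\zeta)\mapsto x(s)+\Gamma\zeta$ is a chart, in which we define

$$R=V(s)+q(s)\cdot\Gamma\zeta-C|\zeta|^2.$$

At $\zeta=0$ we have $dR=q\cdot(dx+\Gamma\,d\zeta)$, so $\nabla R(x(s))=q(s)$.

If $q=O(|s|^2)$, the choice $C=0$ makes $R$ constant up to terms of third order. In general, the Hessian of $R$ on the range of $dx(0)$ is the form $dq\cdot dx$. Increasing $C$ adds a multiple of a negative semidefinite form whose kernel is exactly that range. For large $C$, the Hessian is therefore negative definite on a subspace $\Pi$, provided that it is so on the intersection of $\Pi$ with the range.

Next suppose that a smooth function $R$ has gradient $b\gg0$ and negative definite Hessian $-H$ at $x_0$. With $\xi=x-x_0$, put

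$$U_1=R(x_0)+b\cdot\xi+\kappa^2-\kappa^2\sqrt{1+\xi^\top H\xi/\kappa^2}.$$

Its Hessian is everywhere negative definite, and its gradient stays within $\kappa\|H\|^{1/2}$ of $b$. It is therefore standard for small $\kappa>0$. Moreover $R-U_1=O(|\xi|^3)$. If $\chi$ is a smooth, compactly supported function equal to one near the origin, then $\chi(\xi/\delta)(R-U_1)$ has $C^2$ norm $O(\delta)$. For small $\delta$, adding this term to $U_1$ gives a standard utility equal to $R$ near $x_0$. These observations prove

**Lemma 1.** *If $x(s)$ is an immersion and $dV=q\cdot dx$, then there is a smooth $R$ near $x(0)$ with $\nabla R(x(s))=q(s)$. Furthermore:*

*(a) If $q=O(|s|^2)$, then $R$ can be chosen with zero gradient and Hessian at $x(0)$.*

*(b) If $dq(v)\cdot dx(v)<0$ at $0$ whenever $v\ne0$ and $dx(v)\in\Pi$, then $R$ can be chosen with Hessian at $x(0)$ negative definite on $\Pi$.*

*(c) A smooth function with strictly positive gradient and negative definite Hessian at a positive bundle agrees near that bundle with a standard utility.*

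**Perturbations of Cobb–Douglas demand.** Introduce log prices, log real incomes, and their sum:

$$t_\alpha=\log p_\alpha,\qquad y^k=\log m^k-\frac1n\sum_\alpha t_\alpha,\qquad w=\sum_ky^k.$$

Let $Q$ be the region where all $|t_\alpha|<1$ and all $|y^k|<1$. Given smooth functions $F^k(t,y)$ and a small $\eta>0$, define a demand system by the budget shares

$$\frac{p_1x^k_1}{m^k}=\frac1n+\eta F^k,\qquad \frac{p_ix^k_i}{m^k}=\frac1n\ \ (1<i<n),\qquad \frac{x^k_n}{m^k}=\frac1n-\eta F^k. \tag{5}$$

In the coordinates $(t,y)$, the rescaled GCDs $X_\alpha=p_\alpha D_\alpha$ are

$$X_1=\frac{\partial}{\partial t_1}+\eta\sum_kF^k\frac{\partial}{\partial y^k},\qquad X_\alpha=\frac{\partial}{\partial t_\alpha}\quad(\alpha\ge2). \tag{6}$$

When $F=0$, system (5) is the demand of $U_0=n^{-1}\sum_{k,i}\log x_i^k$, whose value function is $w$ plus a constant. This demand is an immersion. Hence the choice $V=w$ gives $\lambda_k=1/m^k>0$ and a negative definite form $dq\cdot dx=\nabla^2U_0(dx,dx)$.

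Both sign conditions are open conditions on the derivatives of $\eta F$ through order one and those of $V$ through order two. Since $\overline Q$ is compact, they persist under uniformly small changes of these derivatives. Negative definiteness of $dq\cdot dx$ also forces $dx$ to be injective. Lemma 1(b) with $\Pi=\mathbb R^M$, followed by Lemma 1(c), now yields

**Lemma 2.** *There is $\delta_0>0$, depending only on $K$ and $n$, with the following property. Let $F$ and $V$ be smooth near $a_0\in Q$, with $X_\alpha V=0$ for all $\alpha$. Suppose that at $a_0$ the values and first derivatives of $\eta F$, and the first and second derivatives of $V-w$, are smaller than $\delta_0$ in absolute value. Then a standard utility generates (5) near $a_0$.*

**Paths and cycles.** A *cycle* is a sequence $a_0,\dots,a_J$ in which $x(a_i)$ is affordable at $a_{i+1}$ for each $i<J$, while $x(a_J)$ leaves a surplus in every budget at $a_0$. No locally nonsatiated utility generates $x$ on a cycle, since that would give

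$$U(x(a_0))\le\dots\le U(x(a_J))<U(x(a_0)).$$

A *compensated path* is a Lipschitz curve $a(s)$, $0\le s\le T$, with $|\dot p|\le1$ and $\dot m^k=x^k(a)\cdot\dot p$. A *Slutsky step* moves from $a$ to new prices $p'$ and incomes $p'\cdot x^k(a)$, so that $x(a)$ remains affordable.

In the manner of Houthakker (1950), follow a compensated path by $J$ Slutsky steps through the prices $p(iT/J)$. This is Euler's method for the differential equation of the path. The errors $d_i=|a_i-a(iT/J)|$ obey $d_{i+1}\le(1+CT/J)d_i+C(T/J)^2$, whence

$$d_i\le Ce^{CT}\,T^2/J. \tag{7}$$

Here $C$ depends only on bounds for $x$ and its first derivatives in a fixed neighborhood of the path. The estimate holds by induction once its right side is small enough to keep the steps in that neighborhood. Letting $J$ grow, we obtain

**Lemma 3.** *If an open set contains a compensated path that restores all prices and lowers all $K$ incomes, then it contains a cycle.*

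### B. The Main Theorems

**The lower bound.** We first construct a demand system whose irrationality is invisible below order $K$. Let $K\ge2$ and put

$$w_k=y^k+\dots+y^K\quad(1\le k\le K),\qquad w_{K+1}=t_2,$$

so that $w_1=w$. In (5) choose

$$F^k=y^{k+1}\quad(k\le K-2),\qquad F^{K-1}=y^K-t_2,\qquad F^K=t_2. \tag{8}$$

Each member but the last adjusts spending on the first good to the real income of the next member. The last two members also respond to the second price, in opposite directions. Summing (8) gives

$$X_1w_k=\eta\,w_{k+1},\qquad k=1,\dots,K, \tag{9}$$

which is the chained form.

Fix $a_0\in Q$ with log prices $t^0$, write $\tau=t_1-t_1^0$, and define

$$I_k=\sum_{j=0}^{K-k}\frac{(-\eta\tau)^j}{j!}\,w_{k+j},\qquad k=1,\dots,K.$$

These functions are annihilated by $X_\alpha$ for $\alpha\ge2$. By (9) their $X_1$ derivatives telescope:

$$X_1I_k=\eta\,\frac{(-\eta\tau)^{K-k}}{(K-k)!}\,t_2. \tag{10}$$

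To find a rational demand close to $x$, set

$$V=I_1+\frac{(-\eta\tau)^K}{K!}\,t_2^0,\qquad \varphi=\frac{(-\eta\tau)^{K-1}}{(K-1)!}\,(t_2-t_2^0).$$

Equation (10) gives $X_1V=\eta\varphi$. Also $\partial V/\partial y^1=1$, because $y^1$ enters only through $w_1$.

Let $\tilde x$ be the system obtained by replacing $F^1$ with $F^1-\varphi$. Its first rescaled GCD is $X_1-\eta\varphi\,\partial/\partial y^1$, and the others are unchanged. All of them annihilate $V$. The quantities that Lemma 2 requires to be small are $O(\eta)$, uniformly in $a_0\in Q$. One small value of $\eta$ therefore serves for every $a_0$, and a standard utility generates $\tilde x$ near $a_0$. Since $\varphi$ is homogeneous of degree $K$ in $t-t^0$,

$$x(a)-\tilde x(a)=O(|a-a_0|^K). \tag{11}$$

We now show that $x$ itself is not rational. Starting at $a_0$, follow the compensated path over this closed price loop:

1. Shift $t_2$ to $t_2^0+f(0)$.
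2. Raise $\tau$ from $0$ to $\sigma$ with $t_2=t_2^0+f(\tau)$.
3. Reset $t_2$ to $t_2^0$.
4. Return $\tau$ to $0$.

Since $I_k=w_k$ when $\tau=0$, Eq. (10) shows that the loop changes $w_k$ by

$$\Delta w_k=\frac{\eta}{(K-k)!}\int_0^\sigma(-\eta\tau)^{K-k}f(\tau)\,d\tau.$$

Polynomials $f$ of degree less than $K$ correspond linearly and bijectively to their first $K$ moments. Given a neighborhood of $a_0$, choose $\sigma$ so small that the path with $f=0$ lies inside it. Small polynomials $f$ then produce every sufficiently small change of the income vector without leaving the neighborhood.

In particular all incomes can be lowered, and Lemma 3 supplies a cycle. Also, a value function is constant along compensated paths. It would thus be independent of the incomes near $a_0$ at the initial prices, which forces $\lambda=0$. We have proved

**Theorem 1.** *Let $K\ge2$, $n\ge3$, and let $\eta>0$ be sufficiently small. The analytic demand system defined by (5) and (8) has the following properties.*

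*(i) At every point of $Q$ it passes the test of order $K-1$ with a standard utility.*

*(ii) It is rationalizable at no point of $Q$, and every nonempty open subset of $Q$ contains a cycle.*

The matching utility varies with the point, but its multipliers at that point are always $\lambda_k=1/m^k$. By (4), $\Omega(\lambda)$ is symmetric and positive definite throughout $Q$. Its rank $n-1$ is the largest allowed by Partovi and Caputo (2013, Theorem 2). Their universal matrix, evaluated with the matching utility, is also semidefinite at each point. The example does not contradict their semidefiniteness theorems. It shows that these theorems, and all other restrictions of order below $K$, leave part of the testable content unexpressed.

**The upper bound.** We return to the general problem (1) and an arbitrary decision function $x$. The plan is to shrink, one derivative at a time, the space in which the utility gradient can lie.

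Let $E_0(a)\subset\mathbb R^M$ be the span of the $K$ gradients $\nabla_xg^k(x(a),a)$. Because $g_x\,dx=-g_a\,da$ and $g_a$ has rank $K$, the map $q\mapsto q\cdot dx$ is injective on $E_0(a)$.

The rank of a continuous matrix function is locally constant on an open dense set. We first restrict to such a set for $dx$. Given a smooth subbundle $E\subset E_0$, let

$$H_E=\{v\in\mathbb R^N:\ q\cdot dx(v)=0\text{ for all }q\in E\}.$$

This is a smooth distribution. For $E=E_0$ it is the span of the GCDs. On arbitrary smooth maps $q(a)\in\mathbb R^M$, define the linear first-order operator

$$\mathcal T_Eq=\Big(\,dq\big|_{\ker dx}\ \mathrm{mod}\ E,\ \ \ d(q\cdot dx)\big|_{H_E\times H_E}\Big). \tag{12}$$

If $q$ is a section of $E$ and $f$ is a smooth function, then $\mathcal T_E(fq)=f\,\mathcal T_Eq$. Indeed, the extra term $q\,df$ takes values in $E$, and $df\wedge(q\cdot dx)$ vanishes on $H_E\times H_E$. On sections of $E$, therefore, $\mathcal T_E$ acts as a smooth, pointwise linear map.

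Define $E_{j+1}\subset E_j$ as the kernel of this map for $E=E_j$. At each stage restrict to the open dense set where the kernel has locally constant dimension. After $K$ stages we have bundles $E_0\supset\dots\supset E_K$ over an open dense set $\mathcal P_0$, which depends only on $g$ and $x$.

Suppose that $x$ passes the test of order $K$ at $a_0\in\mathcal P_0$ with utility $\tilde U$. Put $\tilde q(a)=\nabla\tilde U(x(a))$. Then $d\tilde q$ vanishes on $\ker dx$, and $\tilde q\cdot dx$ is exact. Hence $\mathcal T_E\tilde q=0$ for every $E$. Write $\tilde q=q_j+e_j$, where $q_j$ is the orthogonal projection of $\tilde q$ on $E_j$. We claim that

$$e_j=O(|a-a_0|^{K+1-j}),\qquad j=0,\dots,K. \tag{13}$$

For $j=0$ this holds because $x^{\tilde U}$ satisfies the first-order conditions and differs from $x$ by $O(|a-a_0|^{K+1})$. Assume (13) for some $j<K$. Since $e_j$ is smooth,

$$\mathcal T_{E_j}q_j=-\mathcal T_{E_j}e_j=O(|a-a_0|^{K-j}).$$

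The pointwise map on $E_j$ has constant rank near $a_0$. It is thus bounded below on the orthogonal complement of its kernel, so $q_j-q_{j+1}=O(|a-a_0|^{K-j})$. This proves (13) for $j+1$.

At $j=K$, Eq. (13) places the nonzero vector $\tilde q(a_0)$ in $E_K(a_0)$. The $K+1$ dimensions

$$K=\dim E_0\ge\dots\ge\dim E_K\ge1$$

cannot all differ. Hence $E_{j+1}=E_j$ near $a_0$ for some $j\le K-1$. Call this bundle $E$. Both components of (12) vanish on its sections, and $e_j=O(|a-a_0|^2)$.

By the constant rank theorem there are coordinates $(s,u)$ centered at $a_0$ in which $x=x(s)$ is an immersion independent of $u$. The first component of (12) says that $u$-derivatives of sections of $E$ lie in $E$. Consequently $E$ is independent of $u$, and so are $\tilde q$, $q_j$ and $e_j$.

The second component of (12) is the Frobenius condition for the forms $q\cdot dx$, $q\in E$. We may therefore choose coordinates $s=(s',s'')$ in which these forms are exactly the linear combinations of the $ds'$.

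Let $W(s)=\tilde U(x(s))$. From $dW=q_j\cdot dx+e_j\cdot dx$ we get $\partial W/\partial s''=O(|s|^2)$. Thus the function $V(s)=W(s',0)$ satisfies $V-W=O(|s|^3)$. There is a unique smooth section $q(s)$ of $E$ with $q\cdot dx=dV$, and

$$(q-q_j)\cdot dx=d(V-W)+e_j\cdot dx=O(|s|^2).$$

Injectivity on $E$ gives $q-q_j=O(|s|^2)$, and hence $q-\tilde q=O(|s|^2)$.

Apply Lemma 1(a) to the identity $d(V-W)=(q-\tilde q)\cdot dx$, and add the resulting function $R$ to $\tilde U$. The sum $U$ has the same gradient and Hessian as $\tilde U$ at $x(a_0)$, so this point remains a regular maximum. Moreover $\nabla U(x(a))=q\in E_0(a)$ for every $a$ near $a_0$. Thus $x$ solves the first-order conditions of $U$ with smooth multipliers, and local uniqueness gives $x=x^U$. Since a rationalizable function passes every test, we arrive at

**Theorem 2.** *For any $K$ smooth independent constraints and any smooth decision function $x$, there is an open dense set $\mathcal P_0\subset\mathcal P$ with the following property. At each $a_0\in\mathcal P_0$, the function $x$ is rationalizable if and only if it passes the test of order $K$. The rationalizing utility can be given the same gradient and Hessian at $x(a_0)$ as the utility used in the test.*

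In the common-price model, Lemma 1(c) shows that a test passed with a standard utility leads to a standard rationalization. By Theorem 1, the order $K$ cannot be lowered for any $K\ge2$, whichever dense set is chosen.

### C. Further Developments

One might hope to dispose of the points outside $\mathcal P_0$ by testing everywhere, or at a higher order. Two examples rule this out.

Use $w$ and $v_k=y^k-y^K$, $k<K$, as coordinates for real incomes. Lowering $w$ at fixed $t$ and $v$ lowers every income. In (5) we take

$$\sum_kF^k\frac{\partial}{\partial y^k}=t_2\,Y$$

for a vector field $Y$ to be specified, with $\eta$ small enough for each use of Lemma 2 below.

**A smooth example.** This example uses the fact that orbits of smooth vector fields can be larger than their commutators indicate (cf. Sussmann 1973). Let $K\ge2$. Choose smooth functions $f_1,f_2\ge0$ that are positive exactly on the intervals $(1/(2l+1),1/(2l))$, $l\ge1$, with $l$ odd for $f_1$ and even for $f_2$. Put

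$$Y=f_1(t_1)\frac{\partial}{\partial v_1}+f_2(t_1)\Big(\frac{\partial}{\partial v_1}+\eta\frac{\partial}{\partial w}\Big),\qquad Z=\{a\in Q:t_1=0\}.$$

Near a point outside $Z$, one of $f_1,f_2$ vanishes identically. Lemma 2 then applies with $V=w-\eta v_1$ or with $V=w$. At points of $Z$ the demand agrees with the Cobb–Douglas demand to all orders.

Now start at a point of $Z$ and run the four-part loop of §IIB. It leaves $v_k$ unchanged for $k\ge2$ and gives

$$\Delta v_1=\eta\int_0^\sigma f\,(f_1+f_2)\,dt_1,\qquad \Delta w=\eta^2\int_0^\sigma f f_2\,dt_1.$$

However small $\sigma$ is, there is an arbitrarily small smooth $f$ with $\int ff_1=-\int ff_2>0$. Then $\Delta v_1=0$ and $\Delta w<0$, and Lemma 3 gives a cycle.

**An analytic example.** Let $K\ge3$ and $r\ge1$. With polar coordinates $(\rho,\theta)$ in the $(v_1,v_2)$ plane, put

$$Y=v_1\frac{\partial}{\partial v_2}-v_2\frac{\partial}{\partial v_1}+\eta\rho^{2r}\frac{\partial}{\partial w},\qquad Z=\{a\in Q:\rho=0\}.$$

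Near $a_0\notin Z$, choose $\theta$ to vanish at $a_0$. Then $V=w-\eta\rho^{2r}\theta$ is annihilated by every $X_\alpha$. The first and second derivatives of $\rho^{2r}\theta$ at $a_0$ are bounded uniformly in $a_0$, so Lemma 2 applies.

At $a_0\in Z$, deleting the last term of $Y$ changes the demand by $O(|a-a_0|^{2r})$. Lemma 2 applies to the modified demand with $V=w$. Since $2r\ge r+1$, the test of order $r$ is passed.

Finally, start at a point close to $a_0\in Z$ with $\rho>0$. A compensated circuit of a suitably oriented square of side $\sigma$ in the $(t_1,t_2)$ plane moves $y$ along the flow of $Y$ for time $-\eta\sigma^2$. Make $l$ such circuits, with $\sigma^2=2\pi/(\eta l)$. They restore $t$ and $v$ and lower $w$ by $2\pi\eta\rho^{2r}$. The path stays within $O(\sigma+\rho)$ of its start, so Lemma 3 gives cycles arbitrarily near $a_0$. The two examples establish

**Theorem 3.** *Consider the common-price model with $n\ge3$.*

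*(i) For every $K\ge2$ there is a smooth demand system on $Q$ that passes the tests of all orders at every point, with standard utilities.*

*(ii) For every $K\ge3$ and $r\ge1$ there is an analytic demand system on $Q$ that passes the test of order $r$ at every point, with standard utilities.*

*In each case the system can be chosen with a nonempty, nowhere dense set $Z$ such that a standard utility generates it near each point outside $Z$, while every neighborhood of every point of $Z$ contains a cycle.*

## III. APPLICATIONS

Throughout this section we work in the common-price model.

### A. The Missing Restrictions

From (2),

$$[D_\alpha,D_\beta]=\sum_k\big(S^k_{\beta\alpha}-S^k_{\alpha\beta}\big)\frac{\partial}{\partial m^k}. \tag{14}$$

All longer commutators likewise have only income components, so we regard them as vectors in $\mathbb R^K$. Let $\mathcal C_j(a)$ be the span of the commutators of lengths $2$ through $j+1$, with $\mathcal C_0=0$. This space is computed from derivatives of $x$ of order at most $j$. By (14), symmetry of $\Omega(\lambda)$ is the condition $\lambda\perp\mathcal C_1$.

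Call $a_0$ *ordinary* if, near $a_0$, the space $\mathcal C_K$ has constant dimension and $\mathcal C_j=\mathcal C_K$ for all $j>K$. The ordinary points form an open dense set. To see density, take a point near which $\mathcal C_0,\dots,\mathcal C_{K+1}$ have constant dimensions. Then $\mathcal C_{j+1}=\mathcal C_j$ nearby for some $j\le K$. Each commutator of length $j+2$ is thus a smooth combination of shorter ones, and further commutation with the $D_\alpha$ adds nothing. Near an ordinary point, the $D_\alpha$ and $\mathcal C_K$ span an involutive distribution $\mathcal L$ of constant rank.

Suppose that $x$ is rationalizable at $a_0$ with $\lambda\gg0$. Every commutator annihilates the value function, so $\lambda\perp\mathcal C_K$. The first-order conditions and the budgets recover $a$ smoothly from $x$, so $dx$ is injective. Equation (4) and the second-order condition then make $\Omega(\lambda)$ positive definite.

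Conversely, suppose that some $\lambda\gg0$ has these two properties at an ordinary point $a_0$. The covector (3) annihilates $\mathcal L(a_0)$. By Frobenius's theorem it equals $dV(a_0)$ for some $V$ that is constant on the leaves of $\mathcal L$. Then $D_\alpha V=0$, and so $dV=q\cdot dx$ near $a_0$, with $\lambda_k(a)=\partial V/\partial m^k$.

Let $\Pi=\{\xi:p\cdot\xi^k=0\text{ for all }k\}$ at $a_0$. If $dx(v)\in\Pi$, the differentiated budgets show that $v$ is a compensated direction. Equation (4) then gives $dq(v)\cdot dx(v)<0$ unless $v=0$. In particular $dx$ is injective, and Lemma 1(b) supplies a rationalizing utility. Hence we have

**Property (i).** *At an ordinary point $a_0$, a smooth demand system is rationalizable with strictly positive multipliers if and only if there is $\lambda\gg0$ such that $\Omega(\lambda)$ is positive definite at $a_0$ and $\lambda\perp\mathcal C_K(a_0)$.*

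For the system of Theorem 1, use the coordinates $(t,w_1,\dots,w_K)$. Equation (9) gives

$$[X_2,X_1]=\eta\frac{\partial}{\partial w_K},\qquad \Big[\frac{\partial}{\partial w_{k+1}},X_1\Big]=\eta\frac{\partial}{\partial w_k}\quad(k<K).$$

Rescaling vector fields does not change the span of the fields and their commutators up to a given length. Therefore $\mathcal C_K=\mathbb R^K$, and every point of $Q$ is ordinary.

### B. Tests with Finitely Many Observations

**The lower bound.** Let $x$ be the system of Theorem 1 and fix $a_0\in Q$. Let $\tilde U$ be the standard utility that generates the demand $\tilde x$ of (11) near $a_0$. Put

$$q(a)=\nabla\tilde U(\tilde x(a)),\qquad e(a)=q(a)-\nabla\tilde U(x(a)).$$

The vector $q(a)$ has the form $(\lambda_1p,\dots,\lambda_Kp)$ with $\lambda\gg0$. The function $e$ is smooth and $O(|a-a_0|^K)$. Since $K\ge2$, the differential $dx(a_0)=d\tilde x(a_0)$ is injective. For small $\varepsilon$, therefore, $x$ is one-to-one on the $\varepsilon$-ball about $a_0$, and on that ball

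$$|e(a)-e(b)|\le B\varepsilon^{K-1}|x(a)-x(b)|,$$

with $B>0$ independent of $\varepsilon$. Near $x(a_0)$ we also have, for some $\mu>0$,

$$\tilde U(x')\le\tilde U(x)+\nabla\tilde U(x)\cdot(x'-x)-\mu|x'-x|^2.$$

Take a sample of $J$ distinct points in the ball, and let subscripts label observations. Arrange any $\ell\ge2$ of them cyclically, with $\Delta_i=x_{i+1}-x_i$ and $\Lambda=\sum_i|\Delta_i|>0$. Summing the concavity inequality and using $\sum_i\Delta_i=0$, we get

$$\sum_iq_i\cdot\Delta_i=\sum_i\nabla\tilde U(x_i)\cdot\Delta_i+\sum_i(e_i-e_1)\cdot\Delta_i\ \ge\ \Lambda^2\Big(\frac{\mu}{\ell}-B\varepsilon^{K-1}\Big). \tag{15}$$

All these sums are positive if $J\le(\mu/2B)\,\varepsilon^{1-K}$.

From this point the construction of a utility follows Rockafellar (1966) and Afriat (1967), with the refinements of Matzkin and Richter (1991) and Chiappori and Rochet (1987). Give the edge $i\to j$ the weight $q_i\cdot(x_j-x_i)-\gamma$. By (15), no closed path has negative weight when $\gamma>0$ is small. Let $u_j$ be the least weight of a path ending at $j$. Then

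$$u_j\le u_i+q_i\cdot(x_j-x_i)-\gamma\qquad(i\ne j).$$

For small $\kappa>0$, the functions

$$f_i(x)=u_i+q_i\cdot(x-x_i)-\kappa\Big(\sqrt{1+|x-x_i|^2}-1\Big)$$

have uniformly positive gradients and are strongly concave on bounded sets. Their minimum equals $f_i$ near $x_i$. Convolve this minimum with a smooth, even probability density of small support. The result is a standard utility, and by symmetry its gradient at $x_i$ is $q_i$. It therefore generates every observation, which proves

**Property (ii).** *For the system of Theorem 1 and each $a_0\in Q$, there is $c>0$ such that the following holds for all small $\varepsilon$. Every sample of at most $c\,\varepsilon^{1-K}$ observations within distance $\varepsilon$ of $a_0$ is generated exactly by a standard utility.*

This bound holds however the observations are chosen and whatever test is applied to them.

**The upper bound.** We use the following consequence of the ball–box theorem (Nagel, Stein and Wainger 1985; Montgomery 2002, Ch. 2). Suppose that smooth vector fields $D_\alpha$ and their commutators of length at most $s$ span the tangent space of a manifold at $a_0$. Then every nearby point $b$ is reached from $a_0$ by a path with velocity $\sum_\alpha u_\alpha D_\alpha$, $|u|\le1$, in time $O(|b-a_0|^{1/s})$.

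Let $x$ be any smooth demand system and let $a_0=(p^0,m^0)$ be ordinary. Suppose that the restrictions of Property (i) fail even in their weak form, so that no $\lambda$ satisfies

$$\lambda\ge0,\qquad\lambda\ne0,\qquad\lambda\perp\mathcal C_K(a_0),\qquad\Omega(\lambda)\text{ positive semidefinite at }a_0. \tag{16}$$

Consider the convex cone of vectors $z\in\mathbb R^K$ of the form

$$z^k=c^k+\sum_l h_l^\top S^k(a_0)\,h_l,$$

with $c\in\mathcal C_K(a_0)$ and finitely many $h_l\in\mathbb R^{n-1}$. If this cone missed the open positive orthant, a separating hyperplane would give a nonzero $\lambda\ge0$ with $\lambda\cdot z\le0$ on the cone. That $\lambda$ would satisfy (16), with symmetry following from (14). So the cone contains some $z\gg0$. Fix the corresponding $c$ and $h_l$.

The leaf of $\mathcal L$ through $a_0$ meets $\{p=p^0\}$ locally in a submanifold with tangent space $\mathcal C_K(a_0)$. For small $\delta>0$ it therefore contains a point $(p^0,\,m^0-\delta c+O(\delta^2))$. By the ball–box theorem on the leaf, a compensated path reaches this point in time $T=O(\delta^{1/(K+1)})$. Replace the path by $J$ Slutsky steps. By (7) they end at prices $p^0$ and incomes

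$$m^0-\delta c+O(\delta^2)+O(\delta^{2/(K+1)}/J).$$

Next, for each $l$, take a Slutsky step with price change $\sqrt\delta\,h_l$ and then one with the opposite change. If the first step goes from $a$ to $a'$, the pair changes $m^k$ by

$$\sqrt\delta\sum_\alpha h_{l\alpha}\big(x_\alpha^k(a)-x_\alpha^k(a')\big)=-\delta\,h_l^\top S^k(a_0)h_l+o(\delta).$$

The final prices are $p^0$, and the final incomes are

$$m^0-\delta z+o(\delta)+O(\delta^{2/(K+1)}/J).$$

Take $J=\lceil C'\delta^{(1-K)/(K+1)}\rceil$ with $C'$ large. For small $\delta$ every income has fallen, so the steps form a cycle. All its points lie within $O(\delta^{1/(K+1)})$ of $a_0$. Choosing $\delta$ to be a small multiple of $\varepsilon^{K+1}$ gives

**Property (iii).** *Let $a_0$ be an ordinary point of a smooth demand system at which no $\lambda$ satisfies (16). There is a constant $C$ such that, for all small $\varepsilon$, the $\varepsilon$-ball about $a_0$ contains a cycle of at most $C\varepsilon^{1-K}$ observations.*

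The system of Theorem 1 meets this hypothesis at every point, since $\mathcal C_K=\mathbb R^K$. Its shortest cycle in the $\varepsilon$-ball thus has length of exact order $\varepsilon^{1-K}$, and the exponent in Property (iii) cannot be improved. For a single budget the bound stays constant as the ball shrinks. Each additional budget can cost another factor of $1/\varepsilon$.

## IV. Concluding Remarks

For an unknown, parameter-free utility function under $K$ smooth independent constraints, $K$ is the least order of differentiation that always decides local rationalizability on an open dense set. The lower bound already holds for linear budgets, near Cobb–Douglas behavior, and with a comparative statics matrix of full rank. No matrix of first derivatives, nor any test of fixed order, can therefore be complete for all numbers of constraints.

The generalized compensated derivatives of Partovi and Caputo nevertheless supply what is missing. At the ordinary points of the common-price model, their iterated commutators give exactly the additional restrictions that are needed.

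Our results are local, and the lower bounds describe the worst case, so particular families of constraints may admit tests of lower order. Theorem 3 also leaves one case open. We do not know whether, for analytic demand under exactly two budgets, a test of some fixed order imposed at every point rules out all sufficiently small cycles.

## References

**Afriat, Sydney N.** "The Construction of Utility Functions from Expenditure Data." *International Economic Review*, 1967, 8(1), pp. 67–77.

**Aloqeili, Marwan.** "The Generalized Slutsky Relations." *Journal of Mathematical Economics*, 2004, 40, pp. 71–91.

**Aloqeili, Marwan.** "The Inverse Problem in Convex Optimization with Linear Constraints." *ESAIM: Control, Optimisation and Calculus of Variations*, 2017, 23(1), pp. 71–94.

**Antonelli, Giovanni B.** *Sulla Teoria Matematica della Economia Politica.* Pisa, 1886.

**Bryant, Robert L., Chern, S. S., Gardner, Robert B., Goldschmidt, Hubert L. and Griffiths, Phillip A.** *Exterior Differential Systems.* New York: Springer, 1991.

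**Chiappori, Pierre-André and Rochet, Jean-Charles.** "Revealed Preferences and Differentiable Demand." *Econometrica*, 1987, 55(3), pp. 687–91.

**Epstein, Larry G.** "Generalized Duality and Integrability." *Econometrica*, 1981, 49(3), pp. 655–78.

**Hatta, Tatsuo.** "Structure of the Correspondence Principle at an Extremum Point." *Review of Economic Studies*, 1980, 47(5), pp. 987–97.

**Houthakker, Hendrik S.** "Revealed Preference and the Utility Function." *Economica*, 1950, 17, pp. 159–74.

**Hurwicz, Leonid and Richter, Marcel K.** "Ville Axioms and Consumer Theory." *Econometrica*, 1979, 47(3), pp. 603–19.

**Hurwicz, Leonid and Uzawa, Hirofumi.** "On the Integrability of Demand Functions," in J. S. Chipman et al., eds., *Preferences, Utility, and Demand.* New York: Harcourt Brace Jovanovich, 1971.

**Jerison, David and Jerison, Michael.** "Approximately Rational Consumer Demand and Ville Cycles." *Journal of Economic Theory*, 1992, 56(1), pp. 100–20.

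**Matzkin, Rosa L. and Richter, Marcel K.** "Testing Strictly Concave Rationality." *Journal of Economic Theory*, 1991, 53(2), pp. 287–303.

**Montgomery, Richard.** *A Tour of Subriemannian Geometries, Their Geodesics and Applications.* Providence: American Mathematical Society, 2002.

**Murray, Richard M. and Sastry, S. Shankar.** "Nonholonomic Motion Planning: Steering Using Sinusoids." *IEEE Transactions on Automatic Control*, 1993, 38(5), pp. 700–16.

**Nagel, Alexander, Stein, Elias M. and Wainger, Stephen.** "Balls and Metrics Defined by Vector Fields I: Basic Properties." *Acta Mathematica*, 1985, 155, pp. 103–47.

**Partovi, M. Hossein and Caputo, Michael R.** "A Complete Theory of Comparative Statics for Differentiable Optimization Problems." *Metroeconomica*, 2006, 57(1), pp. 31–67.

**Partovi, M. Hossein and Caputo, Michael R.** "A Complete Method of Comparative Statics for Optimization Problems (Unabbreviated Version)." arXiv:1310.7265, 2013.

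**Peters, Hans and Wakker, Peter.** "Cycle-Preserving Extension of Demand Functions to New Commodities." *Journal of Mathematical Economics*, 1996, 25, pp. 281–90.

**Rockafellar, R. Tyrrell.** "Characterization of the Subdifferentials of Convex Functions." *Pacific Journal of Mathematics*, 1966, 17(3), pp. 497–510.

**Samuelson, Paul A.** "The Problem of Integrability in Utility Theory." *Economica*, 1950, 17, pp. 355–85.

**Shafer, Wayne J.** "Revealed Preference Cycles and the Slutsky Matrix." *Journal of Economic Theory*, 1977, 16, pp. 293–309.

**Silberberg, Eugene.** "A Revision of Comparative Statics Methodology in Economics, or, How to Do Comparative Statics on the Back of an Envelope." *Journal of Economic Theory*, 1974, 7(2), pp. 159–72.

**Slutsky, Eugen.** "Sulla Teoria del Bilancio del Consumatore." *Giornale degli Economisti*, 1915, 51, pp. 1–26.

**Sussmann, Héctor J.** "Orbits of Families of Vector Fields and Integrability of Distributions." *Transactions of the American Mathematical Society*, 1973, 180, pp. 171–88.
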